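# Characteristic imset: a short proof of the chain graph formula

Claude

*Autonomous unpublished manuscript*

**Abstract**

Studený, Hemmecke and Lindner (2010) showed how to read the *characteristic imset* of an acyclic directed graph from any Markov equivalent chain graph without flags. Their proof passes to the essential graph by a sequence of component mergings. We replace it by one observation: their condition on a set of nodes holds iff some node of the set is a common child of all its non-adjacent pairs. This property depends only on adjacencies and immoralities, so no graph has to be transformed. With a slightly changed condition, the formula also holds for equivalent chain graphs that have flags, under the classic (moralization) Markov property. The proof uses one standard fact, that equivalent graphs share adjacencies and immoralities, and we derive that fact from the definitions as well.

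## 1 Introduction

An algebraic approach to learning a Bayesian network (BN) structure encodes each structure by a vector, so that the usual quality criteria become affine functions. The first such vector was the *standard imset* (Studený, 2005). Studený, Hemmecke and Lindner (2010) transformed it into a 0-1-vector, the *characteristic imset* $c_G$ of an acyclic directed graph $G$.

Their main result, Theorem 2 of that paper, describes $c_G$ in terms of any chain graph $H$ without flags that is equivalent to $G$: one has $c_G(A)=1$ iff $A$ consists of a non-empty complete set of $H$ and some of its parents. The case $H=G$ is the characterization in their Theorem 1, which follows by direct substitution. Another important case is the *essential graph*.

The original proof for general $H$ rests on the theory of *legal merging* of components (Studený, 2004; Studený, Roverato and Štěpánová, 2009). It needs the essential graph to be the largest equivalent chain graph without flags, and to be reachable from both $G$ and $H$ by legal mergings. It also needs a check that each merging preserves the condition, which is left to the reader.

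Other work suggests two further routes. One is to direct the components of $H$ along perfect orderings. This is done for undirected $H$ in Corollary 3.4 of (Hemmecke, Lindner and Studený, 2010); for such orientations in general see (Hauser and Bühlmann, 2012). It requires chordality of the components, the existence of perfect orderings and the invariance of the standard imset under equivalence. The other route is to start from the formula of Studený and Vomlel (2009) for the standard imset of a chain graph describing a BN structure.

The proof given here needs none of these tools. We restate the condition so that it mentions only adjacencies and immoralities, and verify the restatement by looking at the last component that meets $A$.

Several ingredients have precedents. The adjective *super-terminal* is taken from (Studený and Haws, 2011), where it is applied to nodes. A terminal node of a set is used in the proof of Lemma 3.9 in (Hemmecke, Lindner and Studený, 2010). For acyclic directed graphs, Coons, Hollering and Chakrabarty Paul (2026, Corollary 2.6) record a related invariant, the moral graphs of induced subgraphs. Our Lemma 2 is a chain graph counterpart of Proposition 3.3 in (Hu and Evans, 2020) on maximal ancestral graphs. The theory is developed further in (Hemmecke, Lindner and Studený, 2012), (Lindner, 2012) and (Studený and Haws, 2014). The full texts of these three works were not available to us, and our comparison of proofs does not cover them.

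Section 2 fixes the terminology and Section 3 contains the proof. Section 4 proves the one standard fact quoted there, and can be skipped by a reader who accepts it. A summary is given in Conclusions.

## 2 Basic concepts

### 2.1 Graphical concepts

All graphs have a finite node set $N$, $|N|\ge 2$, and no loops. Two distinct nodes are joined by at most one edge, either an *arrow* $a\to b$ or an undirected edge $a-b$; joined nodes are *adjacent*. If $a\to b$, then $a$ is a *parent* of $b$ and $b$ is a *child* of $a$. We write $pa_H(K)$ for the set of nodes having a child in $K$ in the graph $H$.

Let $a$ and $c$ be distinct non-adjacent nodes. A configuration $a\to b\leftarrow c$ is then an *immorality*, and $a\to b-c$ is a *flag*. A set is *complete* if any two of its nodes are joined by an undirected edge. The *components* of a graph are the maximal sets connected by undirected paths.

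In a *chain graph*, the components can be arranged in a *chain* $C_1,\dots,C_m$ so that each arrow leads to a strictly later component. Hence:

(C) An edge within a component is undirected, and an edge between two components is an arrow pointing to the later one.

The *acyclic directed graphs* are the chain graphs with no undirected edges. Their components and their non-empty complete sets are singletons.

### 2.2 Bayesian network structures

Each $i\in N$ has a finite sample space $\mathsf X_i$ with $|\mathsf X_i|\ge2$. A chain graph determines a class of *Markovian* distributions on $\prod_{i\in N}\mathsf X_i$ through the classic separation criterion (Frydenberg, 1990; Lauritzen, 1996), which is spelled out in Section 4. For an acyclic directed graph, this class is its *BN structure*. Two chain graphs are (Markov) *equivalent* if their classes coincide.

The only property of equivalence that we use is the following part of the characterization due to Verma and Pearl (1991) and Frydenberg (1990).

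(E) Equivalent chain graphs have the same adjacencies and the same immoralities.

### 2.3 Algebraic approach

For $A\subseteq N$, let $\delta_A$ be the function on subsets of $N$ that equals 1 at $A$ and 0 elsewhere. The *standard imset* of an acyclic directed graph $G$ is

$$u_G=\delta_N-\delta_\emptyset+\sum_{i\in N}\left\{\delta_{pa_G(i)}-\delta_{\{i\}\cup pa_G(i)}\right\}. \tag{1}$$

## 3 Characteristic imset

**Definition 1** (Studený, Hemmecke and Lindner, 2010). The *characteristic imset* of an acyclic directed graph $G$ over $N$ is

$$c_G(A)=1-\sum_{B,\,A\subseteq B\subseteq N}u_G(B)\qquad\text{for } A\subseteq N,\ |A|\ge 2. \tag{2}$$

We begin with the basic observation of the same authors. The short computation is theirs and is included for completeness.

**Theorem 1.** *Let $G$ be an acyclic directed graph over $N$ and $A\subseteq N$, $|A|\ge2$. Then $c_G(A)=1$ if some $i\in A$ satisfies $A\setminus\{i\}\subseteq pa_G(i)$, and $c_G(A)=0$ otherwise.*

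*Proof.* By (1) and (2), $c_G(A)$ counts the nodes $i$ for which $A$ is contained in $\{i\}\cup pa_G(i)$ but not in $pa_G(i)$. These are the $i\in A$ with $A\setminus\{i\}\subseteq pa_G(i)$. There is at most one, since two would be parents of each other. □

The passage to chain graphs relies on comparing two notions.

**Definition 2.** Let $H$ be a chain graph over $N$ and $\emptyset\ne A\subseteq N$.

- A non-empty set $K\subseteq A$ is *super-terminal* in $A$ if it is complete and $a\to k$ for all $a\in A\setminus K$ and $k\in K$.
- A node $i\in A$ is a *hub* of $A$ if $a\to i\leftarrow b$ whenever $a,b\in A$ are distinct and non-adjacent.

The configurations $a\to i\leftarrow b$ required of a hub are immoralities. Thus, the hubs of $A$ are determined by the adjacencies and immoralities of $H$.

**Lemma 1.** *In any chain graph, a non-empty set $A$ has a super-terminal subset iff it has a hub.*

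*Proof.* Let $K$ be super-terminal in $A$. Each node of $K$ is adjacent to all other nodes of $A$, so every non-adjacent pair in $A$ lies in $A\setminus K$. Hence any $i\in K$ is a hub.

Conversely, let $i$ be a hub. Fix a chain and let $K$ be the intersection of $A$ with the last component that meets $A$. A node $k\in K$ has no child in $A$, so it is not a parent of $i$. As $i$ is a hub, $k$ is therefore adjacent to all other nodes of $A$. By (C), $K$ is super-terminal. □

The main result follows at once. Its second assertion is Theorem 2 of (Studený, Hemmecke and Lindner, 2010); the first allows flags.

**Theorem 2.** *Let $H$ be a chain graph equivalent to an acyclic directed graph $G$ over $N$, and let $A\subseteq N$, $|A|\ge 2$. Then $c_G(A)=1$ iff $A$ has a super-terminal subset in $H$. If $H$ has no flags, then $c_G(A)=1$ iff*

$$\exists\ \emptyset\neq K\subseteq A\ \text{ complete in } H,\ \text{ with } A\setminus K\subseteq pa_H(K). \tag{3}$$

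*Proof.* Theorem 1 says that $c_G(A)=1$ iff $A$ has a super-terminal subset in $G$. By (E), $A$ has the same hubs in $G$ and in $H$. Lemma 1, applied to both graphs, gives the first assertion.

A super-terminal set clearly satisfies (3). Conversely, let $H$ have no flags and let $K$ be as in (3). Each $a\in A\setminus K$ has a child $k'\in K$. For any other $k\in K$ we have $a\to k'-k$. This is not a flag, so $a$ is adjacent to $k$, and $a\to k$ by (C). Thus $K$ is super-terminal. □

Condition (3) itself cannot be used when flags are present. The graph $a\to b-c$ is equivalent to $G: a\to b\to c$. The set $A=\{a,b,c\}$ satisfies (3) in the former graph with $K=\{b,c\}$, yet $c_G(A)=0$.

Studený, Hemmecke and Lindner (2010) asked for a direct way to compute $c_G$ from its values on sets of cardinalities 2 and 3. A recursive way is given in Lemma 3.9 of (Hemmecke, Lindner and Studený, 2010). Hubs give a closed formula.

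**Corollary 1.** *For an acyclic directed graph $G$ over $N$ and $A\subseteq N$, $|A|\ge2$,*

$$c_G(A)=\max_{i\in A}\ \min_{a,b\in A,\ a\ne b}\ \max\{\,c_G(\{a,b\}),\ c_G(\{a,b,i\})\,\}.$$

*Proof.* By Theorem 1, $c_G(\{a,b\})=1$ iff $a$ and $b$ are adjacent. If they are not, then $c_G(\{a,b,i\})=1$ iff $a\to i\leftarrow b$; both statements are false for $i\in\{a,b\}$. So the right-hand side is 1 iff $A$ has a hub. Now apply Lemma 1 and Theorem 1. □

## 4 Back to the statistical model

This section derives (E) from the definition of equivalence, so that Theorem 2 depends on no cited result.

First we recall the separation criterion. A set $W\subseteq N$ is *ancestral* in a chain graph $H$ if, with each node, it contains the parents and the component of that node. The *moral graph* of such a set is the undirected graph on $W$ that joins two distinct nodes iff they are adjacent in $H$ or are both parents of one component contained in $W$.

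Given pairwise disjoint sets $R,S,T\subseteq N$, let $W$ be the least ancestral set containing them. Then $T$ *separates* $R$ and $S$ in $H$ if it meets every path from $R$ to $S$ in the moral graph of $W$. A distribution is *Markovian* with respect to $H$ if it satisfies the conditional independence $R\perp\!\!\!\perp S\mid T$ for every such separation.

We test this property on parity distributions, a familiar device in the theory of conditional independence; see, for example, (Studený, 2005). For each $i\in N$, let $\sigma_i:\mathsf X_i\to\{-1,0,1\}$ take each of the values $1$ and $-1$ exactly once. Given $A\subseteq N$, $|A|\ge 2$, let $P_A$ have the density

$$1+f,\qquad\text{where } f(x)=\tfrac12\prod_{i\in A}\sigma_i(x_i),$$

with respect to the uniform distribution. Averaging $f$ over any coordinate in $A$ gives zero. So the marginal density $p_B$ for $B\subseteq N$ is $1+f$ if $A\subseteq B$, and is $1$ otherwise. It follows that

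$$P_A \text{ violates } R\perp\!\!\!\perp S\mid T \iff A\subseteq R\cup S\cup T \text{ and } A \text{ meets both } R \text{ and } S. \tag{4}$$

Indeed, the independence means $p_{R\cup S\cup T}\,p_T=p_{R\cup T}\,p_{S\cup T}$. If $A\not\subseteq R\cup S\cup T$, all four factors are 1. If $A$ misses $R$, then $p_{R\cup S\cup T}=p_{S\cup T}$ and $p_T=p_{R\cup T}$; the case of $S$ is symmetric. In the remaining case the equation reads $1+f=1$, which is false.

**Lemma 2.** *Let $H$ be a chain graph over $N$ and $A\subseteq N$, $|A|\ge 2$. Then $P_A$ is Markovian with respect to $H$ iff $A$ has a hub in $H$.*

*Proof.* Let $i$ be a hub and suppose $P_A$ violates $R\perp\!\!\!\perp S\mid T$. By (4), there are $a\in A\cap R$ and $b\in A\cap S$, and $i\in R\cup S\cup T$. The nodes $a,b$ are adjacent or are both parents of $i$, so they are joined in the relevant moral graph. Thus $T$ does not separate $R$ and $S$, and $P_A$ is Markovian.

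Now suppose $A$ has no hub. Fix a chain, let $C_r$ be the last component meeting $A$, and put $W=C_1\cup\dots\cup C_r$. By Lemma 1, $A\cap C_r$ is not super-terminal in $A$. So, by (C), some $k\in A\cap C_r$ is non-adjacent to another node $a\in A$. The set $W$ is ancestral and $k$ has no child in it, so $a$ and $k$ are not joined in its moral graph. Hence $W\setminus\{a,k\}$ separates $a$ and $k$. By (4), $P_A$ violates the corresponding independence. □

*Proof of (E).* By Lemma 2, the same sets have hubs in equivalent chain graphs. Distinct nodes $a,b$ are adjacent iff $\{a,b\}$ has a hub. If they are non-adjacent and $i$ is a third node, then $a\to i\leftarrow b$ iff $\{a,b,i\}$ has a hub. □

Since $P_A$ is strictly positive, the argument also applies if the models are restricted to strictly positive distributions.

## Conclusions

The chain graph formula for the characteristic imset reduces to Lemma 1: a set has a super-terminal subset iff it has a hub. The first condition is the one read from the graph, and the second is visibly shared by equivalent graphs. The essential graph, merging of components and chordality play no role. The invariance of $c_G$ under equivalence is not assumed either; it is the case of Theorem 2 in which $H$ is an acyclic directed graph.

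Theorem 1 and Lemmas 1 and 2 also give each entry of the characteristic imset a statistical meaning: $c_G(A)=1$ iff the BN structure defined by $G$ contains the parity distribution $P_A$.
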